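\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\tv}{\tilde{\mathbf{v}}}
\newcommand{\tz}{\tilde{\zeta}}
\newcommand{\ii}{\mathrm{i}}

\title{Newton Tracking on Logistic Regression: The Regularization Threshold for Global Convergence Has Exponent $1/7$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much Hessian regularization the Newton tracking algorithm needs on decentralized logistic regression. For $L$-smooth and $\mu$-strongly convex local functions with $\kappa=L/\mu$, the existing global guarantee requires regularization of order $L\kappa$. We show that the worst-case threshold is $L\kappa^{1/7}$, up to a logarithmic factor. Regularization of order $L\kappa^{1/7}$ gives global linear convergence on every network and for every generalized linear model whose loss curvature has bounded variation. The resulting iteration complexity is $\widetilde O(\kappa^{8/7}+\sqrt{\kappa\kappa_g})$, where $\kappa_g$ is the condition number of the network. Conversely, with regularization of order $L\kappa^{1/7}/\ln\kappa$, there is a logistic regression problem on a cycle graph on which the algorithm has a nonconstant periodic orbit, although all nodes hold the same data.
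\end{abstract}

\section{Introduction}

We study the decentralized consensus optimization problem
\begin{equation}\label{prob}
x^*=\arg\min_{x\in\mathbb R^p}\sum_{i=1}^n f_i(x),\qquad
f_i(x)=\frac{\mu}{2}\|x\|^2+\sum_{j}\ell_{ij}(o_{ij}^\top x),
\end{equation}
on a connected undirected network with $n\ge2$ nodes. Node $i$ owns finitely many samples $o_{ij}\in\mathbb R^p$, and we call $o_{ij}^\top x$ the margin of a sample. The main example is logistic regression, in which every loss equals $\ell(z)=\ln(1+e^{-z})$ and the labels are absorbed into the samples. Let $L$ be the smoothness constant of the local functions, $\kappa=L/\mu$, and $\kappa_g$ the condition number of the network.

First-order methods such as EXTRA \cite{extra} and gradient tracking \cite{quli} solve \eqref{prob} exactly with fixed step sizes. The original linear rate of EXTRA needed a step size of order $\mu/L^2$. This restriction turned out to be an artifact: steps of order $1/L$ suffice, and they give complexity $\widetilde O(\kappa+\kappa_g)$ \cite{lilin}. Accelerated methods use $\widetilde O(\sqrt{\kappa\kappa_g})$ communication rounds, which is optimal among first-order methods \cite{scaman,kovalev}.

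Second-order primal-dual methods take one regularized Newton step per iteration. They include DQM \cite{dqm}, ESOM \cite{esom}, DRUID \cite{druid}, and the Newton tracking algorithm of Zhang, Ling and So \cite{nt}. Newton tracking has a regularization parameter $\epsilon$, a dual step size $\alpha$ and a mixing matrix $W$. Its global linear convergence is proved in \cite{nt} under the condition
\begin{equation}\label{old}
q\triangleq\epsilon-\alpha\lambda_{\max}(I_n-W)>4L\kappa .
\end{equation}
The journal version \cite{ntj} gives the complexity $\widetilde O(\max\{\kappa\sqrt{\kappa_g}+\kappa^2,\ \kappa_g^{3/2}/\kappa+\kappa\sqrt{\kappa_g}\})$ near the solution. The bounds tabulated in \cite{dpdm} for ESOM and for decentralized quasi-Newton methods are also quadratic in $\kappa$. The recent global guarantees in \cite{hu,agafonov} concern different algorithms, which combine adaptive or cubic regularization with consensus procedures.

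Condition \eqref{old} is far from practice. The first experiment of \cite{nt} is a logistic regression with $\mu=10^{-4}$, and it uses $\epsilon=3$. By analogy with EXTRA, one might expect that $q$ of order $L$ is enough for logistic regression.

In this paper, we show that the right order is neither $L$ nor $L\kappa$. Let $q^*$ be the infimum of all $q_0>0$ such that $q\ge q_0$ guarantees convergence for every network, every logistic regression problem with constants $(\mu,L)$, and every initialization that satisfies the tracking identity \eqref{init} below. We prove that, for large $\kappa$ and absolute constants $c,C>0$,
\begin{equation}\label{main}
c\,\frac{L\kappa^{1/7}}{\ln\kappa}\le q^*\le C\,L\kappa^{1/7}.
\end{equation}
The upper bound (Theorem~\ref{thm:up}) holds for all losses whose second derivatives have bounded variation. It gives the global complexity $\widetilde O(\kappa^{8/7}+\sqrt{\kappa\kappa_g})$, which for these problems improves on the local bound of \cite{ntj} in both $\kappa$ and $\kappa_g$. The lower bound (Theorem~\ref{thm:low}) comes from a wave that travels around a cycle graph forever. We also show that $q$ of order $L$ does suffice when the optimal margins are bounded (Proposition~\ref{prop}).

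\textbf{Notations.} We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, $X=O(Y)$ if $|X|\lesssim Y$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. The symbol $\widetilde O$ also hides logarithmic factors. The largest and the smallest nonzero eigenvalues of a matrix are $\lambda_{\max}(\cdot)$ and $\hat\lambda_{\min}(\cdot)$, and $\dagger$ denotes the pseudoinverse. The forward difference of a sequence is $\Delta z^t=z^{t+1}-z^t$.

\section{Problem Formulation and Algorithm Review}

This section states the assumptions and recalls the two forms of Newton tracking.

\subsection{Problem Formulation}

\begin{assumption}\label{a1}
The mixing matrix $W$ is nonnegative, symmetric, doubly stochastic and supported on the network. The null space of $I_n-W$ is $\operatorname{span}(1_n)$.
\end{assumption}

\begin{assumption}\label{a2}
In \eqref{prob}, $\mu>0$, each $\ell_{ij}$ is convex and twice continuously differentiable, and $\ell_{ij}''$ has finite total variation $V_{ij}$ on $\mathbb R$. For all $i$ and $x$,
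\begin{equation}\label{L}
\nabla^2f_i(x)\preceq LI_p,\qquad \sum_jV_{ij}\,o_{ij}o_{ij}^\top\preceq2LI_p .
\end{equation}
\end{assumption}

For the logistic loss, $\ell''$ increases from $0$ to $\ell''(0)=1/4$ and then decreases to $0$. Hence $V_{ij}=2\ell''(0)$, and the second inequality in \eqref{L} follows from the first one at $x=0$. For logistic regression, $L$ is therefore the usual smoothness constant.

\subsection{Algorithm Review}

Stack the local variables as $\bx=[x_1;\ldots;x_n]$, and set $f(\bx)=\sum_if_i(x_i)$, $\bB=(I_n-W)^{1/2}\otimes I_p$ and $\bH^t=\nabla^2f(\bx^t)+\epsilon\bI$. With $\epsilon,\alpha>0$, Newton tracking \cite{nt} is the recursion
\begin{align}
\bx^{t+1}&=\bx^t-\bu^t,\nonumber\\
\bH^{t+1}\bu^{t+1}&=\bH^t\bu^t+\nabla f(\bx^{t+1})-\nabla f(\bx^t)+\alpha\bB^2(2\bx^{t+1}-\bx^t).\label{nt}
\end{align}
We call an initialization \emph{admissible} if it satisfies the tracking identity
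\begin{equation}\label{init}
\sum_{i=1}^n\big(\nabla^2f_i(x_i^0)+\epsilon I_p\big)u_i^0=\sum_{i=1}^n\nabla f_i(x_i^0).
\end{equation}
The choice $\bx^0=\mathbf 0$, $\bu^0=(\bH^0)^{-1}\nabla f(\mathbf 0)$ made in \cite{nt} is admissible.

By \eqref{nt}, the vector $\bH^t\bu^t-\nabla f(\bx^t)-\alpha\bB^2\bx^t$ changes by $\alpha\bB^2\bx^{t+1}$ at step $t$. Condition \eqref{init} says that it starts in the range of $\bB$. Writing it as $\bB\bv^t$, we see that the admissible trajectories are exactly those of
\begin{align}
\bH^t\Delta\bx^t+\nabla f(\bx^t)+\bB\bv^t+\alpha\bB^2\bx^t&=\mathbf 0,\label{primal}\\
\Delta\bv^t&=\alpha\bB\bx^{t+1},\label{dual}
\end{align}
with $\bx^0$ arbitrary and $\bv^0\in\operatorname{range}(\bB)$.

Let $\bx^*=1_n\otimes x^*$, and let $\bv^*\in\operatorname{range}(\bB)$ solve $\nabla f(\bx^*)+\bB\bv^*=\mathbf 0$. We write $\zeta=[\bx;\bv]$ and mark deviations from the optimum by a tilde, as in $\tz=\zeta-\zeta^*$. We also put
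\[
\bg^t=\nabla f(\bx^t)-\nabla f(\bx^*),\qquad \bQ=\epsilon\bI-\alpha\bB^2,\qquad \bG=\operatorname{diag}(\bQ,\alpha^{-1}\bI),
\]
\[
a=\alpha\hat\lambda_{\min}(I_n-W),\qquad \kappa_g=\frac{\lambda_{\max}(I_n-W)}{\hat\lambda_{\min}(I_n-W)},\qquad K=\frac\epsilon\mu+\frac La .
\]
Note that $q\bI\preceq\bQ\preceq\epsilon\bI$.

\section{Connections with Existing Approaches}

This section explains where \eqref{old} comes from and which earlier ideas our proofs use.

\subsection{Connection with One-step Lyapunov Analysis}

Let $F(\zeta)=[\nabla f(\bx)+\bB\bv;\,-\bB\bx]$, which is monotone and vanishes at $\zeta^*$. As in \cite[Lemma 1]{nt}, and in line with the proximal point view of \cite{heyuan}, we rewrite \eqref{primal}--\eqref{dual} as
\begin{equation}\label{pp}
\bG\Delta\zeta^t+F(\zeta^{t+1})+[\be^t;\mathbf 0]=\mathbf 0,
\end{equation}
where $\be^t=\nabla f(\bx^t)+\nabla^2f(\bx^t)\Delta\bx^t-\nabla f(\bx^{t+1})$. Since $0\preceq\nabla^2f\preceq L\bI$, we have $\|\be^t\|\le L\|\Delta\bx^t\|$. Taking the inner product of \eqref{pp} with $2\tz^{t+1}$ gives
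\begin{equation}\label{energy}
\|\tz^{t+1}\|_\bG^2-\|\tz^t\|_\bG^2+P_t=-2\langle\be^t,\tx^{t+1}\rangle,
\end{equation}
where
\begin{equation}\label{P}
P_t\triangleq\|\Delta\zeta^t\|_\bG^2+2\langle\bg^{t+1},\tx^{t+1}\rangle\ge q\|\Delta\bx^t\|^2+2\mu\|\tx^{t+1}\|^2 .
\end{equation}
If the right side of \eqref{energy} is bounded by $2L\|\Delta\bx^t\|\|\tx^{t+1}\|$, then absorbing it through \eqref{P} requires $q\gtrsim L^2/\mu$.

This bound allows the error to be extremal at every step. In \eqref{prob}, however, a sample contributes to $\be^t$ only when its margin crosses a level at which $\ell_{ij}''$ changes. Before crossing the same level again, the margin must turn around. Using this fact requires an analysis over many steps.

\subsection{Connection with Multiplier Methods}

We compare the trajectory with its own time shifts. This amounts to using a Zames--Falb multiplier \cite{zf}, a tool brought to optimization in \cite{lrp}. Our multiplier is a truncated fractional derivative of order $3/2$ in time. The new ingredient is an estimate of the Newton linearization error against this multiplier. Its proof contains a discrete form of the Sobolev-to-variation embedding of \cite{fv}. The cross term that controls the dual variable is modeled on the hypocoercivity method of \cite{dms}.

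Periodic orbits with rotational or cyclic symmetry have been used to disprove stability of Lur'e systems \cite{sc,ks} and convergence of the heavy-ball method \cite{gtd}. In those works the nonlinearity is designed to fit the orbit. Here the loss is fixed, so we design the data.

\section{Convergence Analysis}

For an integer $T\ge1$, let $m_0=T^{-3/2}$ and $m_k=k^{-5/2}$ for $1\le k\le T$. For a scalar or vector sequence $(z^t)_{t\in\mathbb Z}$, define
\begin{align*}
(Mz)^t&=m_0z^t+\sum_{k=1}^Tm_k\big(2z^t-z^{t-k}-z^{t+k}\big),\\
d_t(z)&=\sum_{k=1}^Tm_k\|\Delta z^t-\Delta z^{t-k}\|^2+T^{-3/2}\|\Delta z^t\|^2+T^{-7/2}\|z^{t+1}\|^2 .
\end{align*}
The first lemma bounds the linearization error of one sample along an arbitrary sequence. We use the discrete Hardy--Littlewood--Sobolev inequality \cite[Theorem 381]{hlp} in the following case: convolution with $|l|^{-3/4}1_{\{l\ne0\}}$ is bounded from $\ell^2(\mathbb Z)$ to $\ell^4(\mathbb Z)$.

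\begin{lemma}\label{lem:key}
Let $\ell$ be any twice continuously differentiable function such that $\ell''$ has total variation $V<\infty$. Let $(z^t)$ be a real sequence and $r^t=\ell'(z^t)+\ell''(z^t)\Delta z^t-\ell'(z^{t+1})$. For $J=\{t_0,\ldots,t_0+T-1\}$ and $J'=\{t_0,\ldots,t_0+2T-1\}$,
\[
\sum_{t\in J}|r^t|\,|(Mz)^{t+1}|\lesssim V\,T^{1/4}\sum_{t\in J'}d_t(z).
\]
\end{lemma}

\begin{IEEEproof}
Write $y=\Delta z$ and $D=\sum_{t\in J'}d_t(z)$.

\textbf{Step 1.} For an integer interval $I\subseteq J$, put $[y]_I^2=\sum_{s,t\in I,\,s<t}(t-s)^{-5/2}|y^t-y^s|^2$. Then $[y]_J^2\le D$. Given $t\in I$, repeated bisection yields intervals $I=I_0\supset I_1\supset\cdots\supset\{t\}$ with $1/3\le|I_{l+1}|/|I_l|\le2/3$. By Jensen's inequality, the squared difference between the averages of $y$ over $I_l$ and $I_{l+1}$ is at most
\[
\frac{3}{|I_l|^2}\sum_{s,s'\in I_l}|y^s-y^{s'}|^2\le6|I_l|^{1/2}[y]_I^2 .
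\]
Taking square roots and summing the geometric series, we get
\begin{equation}\label{morrey}
|y^t-y^s|\lesssim|I|^{1/4}[y]_I\qquad(s,t\in I).
\end{equation}
Since $\min_J|y|\le T^{-1/2}\|y\|_{\ell^2(J)}\le T^{1/4}D^{1/2}$, it follows that $\max_J|y|\lesssim T^{1/4}D^{1/2}$.

\textbf{Step 2.} For a level $b\in\mathbb R$, let $t_1<t_2<\cdots$ be the elements of
\[
S_b=\{t\in J:\ \min(z^t,z^{t+1})<b\le\max(z^t,z^{t+1})\}.
\]
Consecutive crossings have opposite directions, so $|y^{t_l}|\le|y^{t_l}-y^{t_{l+1}}|$. The intervals $J_l=\{t_l,\ldots,t_{l+1}\}$ satisfy $\sum_l|J_l|\le2T$ and $\sum_l[y]_{J_l}^2\le D$. We apply \eqref{morrey} on each $J_l$, bound the last crossing by $\max_J|y|$, and use H\"older's inequality. This gives
\begin{equation}\label{cross}
\sum_{t\in S_b}|y^t|^{4/3}\lesssim\sum_l|J_l|^{1/3}[y]_{J_l}^{4/3}+T^{1/3}D^{2/3}\lesssim T^{1/3}D^{2/3}.
\end{equation}

\textbf{Step 3.} We have $z^{t+1+k}-2z^{t+1}+z^{t+1-k}=\sum_{l=1}^k(y^{t+l}-y^{t+l-k})$ and $\sum_{k\ge l}m_k\lesssim l^{-3/2}$. Exchanging the sums over $k$ and $l$ and applying the Cauchy--Schwarz inequality in $k$, we obtain
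\[
|(Mz)^{t+1}|\lesssim m_0|z^{t+1}|+\sum_{l=1}^Tl^{-3/4}d_{t+l}(z)^{1/2}.
\]
By the Hardy--Littlewood--Sobolev inequality, the second term has $\ell^4(J)$ norm $O(D^{1/2})$. So does the first term, because
\[
\max_{t\in J}|z^{t+1}|\le T^{-1/2}\Big(\sum_{t\in J}|z^{t+1}|^2\Big)^{1/2}+\sum_{t\in J}|y^t|\le2T^{5/4}D^{1/2}.
\]
Together with \eqref{cross} and H\"older's inequality, this shows that $\sum_{t\in S_b}|y^t||(Mz)^{t+1}|\lesssim T^{1/4}D$ for every $b$.

Finally, let $\nu$ be the total variation measure of $\ell''$. From $r^t=\int_{z^t}^{z^{t+1}}(\ell''(z^t)-\ell''(s))\,ds$ we get $|r^t|\le|y^t|\int1_{\{t\in S_b\}}\,d\nu(b)$ for $t\in J$. Integrating the previous bound against $\nu$ completes the proof.
\end{IEEEproof}

The operator $M$ looks into both the past and the future, so we extend finite pieces of the trajectory to all of $\mathbb Z$. Fix $N\ge0$ and keep the iterates $\zeta^0,\ldots,\zeta^N$. For $t\ge N$, set $\be^t=\mathbf 0$ and define $\zeta^{t+1}$ by \eqref{pp}. This is possible because $\bG+F$ is continuous and strongly monotone when $q>0$. For $t<0$, set $\zeta^t=\zeta^*$ and $\be^t=\mathbf 0$.

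For the extended sequence, \eqref{pp} and \eqref{energy} hold for all $t\ge0$. Moreover, \eqref{P}, $\|\be^t\|\le L\|\Delta\bx^t\|$ and $\tv^t\in\operatorname{range}(\bB)$ hold for all $t\in\mathbb Z$. With a small absolute constant $c_0\in(0,1]$, define
\[
\delta=\frac{c_0}{K},\qquad\omega_t=(1+\delta)^{\min\{\max\{t,0\},N\}},\qquad
\mathcal E=\sum_{t\in\mathbb Z}\omega_t\|\tz^t\|_\bG^2,\qquad\mathcal P=\sum_{t\in\mathbb Z}\omega_tP_t .
\]
No implied constant below depends on $c_0$ or $N$. The next lemma shows that the weighted dissipation $\mathcal P$ controls the weighted error $\mathcal E$.

\begin{lemma}\label{lem:dual}
Under Assumptions~\ref{a1} and~\ref{a2}, if $q\ge L$ and $c_0$ is small enough, then $\mathcal E\lesssim K\mathcal P<\infty$.
\end{lemma}

\begin{IEEEproof}
By \eqref{energy} for $t\ge N$, the sequence $\tz^t$ is bounded and $\mathcal P<\infty$. Let $\psi^t=\alpha^{-1}\langle\bB^\dagger\tv^t,\bQ\tx^t\rangle$. Then $|\psi^t|\le\sqrt{\epsilon/a}\,\|\tz^t\|_\bG^2\le K\|\tz^t\|_\bG^2$, and for $t\ge0$ the dual update gives
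\[
\Delta\psi^t=\alpha^{-1}\langle\bB^\dagger\tv^{t+1},\bQ\Delta\bx^t\rangle+\langle\bB^\dagger\bB\tx^{t+1},\bQ\tx^t\rangle .
\]
The first block of \eqref{pp} reads $\bB\tv^{t+1}=-\bg^{t+1}-\be^t-\bQ\Delta\bx^t$. Taking its inner product with $\alpha^{-1}\bB^\dagger\tv^{t+1}$ and using Young's inequality, we get
\[
\frac1\alpha\|\tv^{t+1}\|^2\le\frac1a\|\bg^{t+1}+\be^t\|^2+2\epsilon\|\tx^{t+1}\|\|\tx^t\|-2\Delta\psi^t .
\]
Cocoercivity of $\nabla f$ gives $\|\bg^{t+1}\|^2\le LP_t$. By \eqref{P} and $q\ge L$, we also have $\|\be^t\|^2\le LP_t$ and $\epsilon\|\tx^{t+1}\|^2\le KP_t$. Therefore
\[
\|\tz^{t+1}\|_\bG^2\le CK(P_t+P_{t-1})-2\Delta\psi^t\qquad(t\ge0).
\]
Multiply by $\omega_t$ and sum. Since $\psi^t$ is bounded and $\omega_t$ is eventually constant, $\mathcal E$ is finite. Summation by parts and $0\le\omega_t-\omega_{t-1}\le\delta\omega_t$ then yield
\[
\mathcal E\lesssim K\mathcal P+K\|\tz^0\|_\bG^2+\delta K\mathcal E .
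\]
The claim follows because $\|\tz^0\|_\bG^2\le P_{-1}\le\mathcal P$ and $\delta K=c_0$.
\end{IEEEproof}

With Lemmas~\ref{lem:key} and~\ref{lem:dual}, we can prove the upper bound in \eqref{main}.

\begin{theorem}\label{thm:up}
There are absolute constants $C_0,C,c_0>0$ with the following property. Let Assumptions~\ref{a1} and~\ref{a2} hold, and suppose that
\[
\epsilon-\alpha\lambda_{\max}(I_n-W)\ge C_0L\kappa^{1/7}.
\]
Then, from every admissible initialization, Newton tracking satisfies
\begin{equation}\label{rate}
\|\zeta^N-\zeta^*\|_\bG^2\le CK^5\Big(1+\frac{c_0}K\Big)^{-N}\|\zeta^0-\zeta^*\|_\bG^2\qquad(N\ge0).
\end{equation}
\end{theorem}

\begin{IEEEproof}
\textbf{Step 1.} Take $C_0\ge1$, so that $q\ge L$, and let $T=\lceil\sqrt{q/\mu}\,\rceil$. Then $T^2\le4q/\mu\le4K$, and
\begin{equation}\label{T}
qT^{-2}\le\mu,\qquad\delta T^2\le4c_0,\qquad\frac{LT^{1/4}}q\lesssim\Big(\frac{L\kappa^{1/7}}q\Big)^{7/8}\le C_0^{-7/8}.
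\end{equation}
In particular, weights whose indices differ by $O(T)$ are comparable, and $0\le\omega_{t+k}-\omega_t\lesssim k\delta\omega_t$ for $1\le k\le T$.

For every $t\in\mathbb Z$, the extended sequence satisfies
\begin{equation}\label{ext}
\bG\Delta\zeta^t+F(\zeta^{t+1})+\bar\be_t=\mathbf 0,
\end{equation}
where $\bar\be_t=[\be^t;\mathbf 0]$ for $t\ne-1$ and $\bar\be_{-1}=-\bG\tz^0-F(\zeta^0)$. Since $F(\zeta^0)=[\bg^0+\bB\tv^0;-\bB\tx^0]$, $L\le q$ and $\alpha\bB^2\preceq\epsilon\bI$, we have
\begin{equation}\label{impulse}
\|\bar\be_{-1}\|_{\bG^{-1}}^2\lesssim(\epsilon/q)\|\tz^0\|_\bG^2\le K\|\tz^0\|_\bG^2 .
\end{equation}

\textbf{Step 2.} For $k\ge1$, write $\partial_kz^t=z^t-z^{t-k}$. Apply $\partial_k$ to \eqref{ext} and take the inner product with $2\partial_k\tz^{t+1}$. Monotonicity of $F$ gives
\[
\|\partial_k\tz^{t+1}\|_\bG^2-\|\partial_k\tz^t\|_\bG^2+q\|\partial_k\Delta\bx^t\|^2\le-2\langle\bar\be_t-\bar\be_{t-k},\partial_k\tz^{t+1}\rangle .
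\]
Likewise, \eqref{energy} holds for all $t\in\mathbb Z$ with right side $-2\langle\bar\be_t,\tz^{t+1}\rangle$. We multiply these relations by $m_k\omega_t$ and $m_0\omega_t$, respectively, and sum over $t\in\mathbb Z$ and $1\le k\le T$. All sums converge absolutely because $\mathcal E<\infty$. After shifting indices, we obtain
\begin{equation}\label{master}
\mathcal D\le\delta m_0\mathcal E+\delta\sum_{k=1}^Tm_k\sum_t\omega_t\|\partial_k\tz^t\|_\bG^2
-2\sum_t\big\langle\bar\be_t,\ \omega_t(M\tz)^{t+1}-\mathbf c^t\big\rangle,
\end{equation}
where
\[
\mathcal D=m_0\mathcal P+q\sum_{k=1}^Tm_k\sum_t\omega_t\|\partial_k\Delta\bx^t\|^2,\qquad
\mathbf c^t=\sum_{k=1}^Tm_k(\omega_{t+k}-\omega_t)\,\partial_k\tz^{t+k+1}.
\]
By \eqref{P} and \eqref{T}, we have $\mathcal D\ge q\sum_t\omega_td_t(\tx)$.

\textbf{Step 3.} We bound the right side of \eqref{master}. Lemma~\ref{lem:dual} gives $\delta m_0\mathcal E\lesssim c_0\mathcal D$. Since $\partial_k\tz^t$ is a sum of $k$ consecutive increments, $\sum_t\omega_t\|\partial_k\tz^t\|_\bG^2\lesssim k^2\mathcal P$. Moreover,
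\begin{equation}\label{moment}
\delta\sum_{k=1}^Tm_kk^2\lesssim\delta T^{1/2}\lesssim c_0m_0 .
\end{equation}
Hence the second term is also $O(c_0\mathcal D)$.

For $t\ne-1$, we have $\|\bar\be_t\|_{\bG^{-1}}\le\|\Delta\zeta^t\|_\bG$. The Cauchy--Schwarz inequality and \eqref{moment} therefore give
\[
\sum_{t\ne-1}|\langle\bar\be_t,\mathbf c^t\rangle|\lesssim\sum_{k=1}^Tm_k\,k\delta\,\mathcal P^{1/2}(k^2\mathcal P)^{1/2}\lesssim c_0\mathcal D .
\]
By \eqref{impulse}, $\sum_km_k\lesssim1$ and $\sup_t\|\tz^t\|_\bG^2\le\mathcal E$, the summand with $t=-1$ in the last term of \eqref{master} is $O(K^{1/2}\|\tz^0\|_\bG\,\mathcal E^{1/2})$.

It remains to bound $\sum_t\omega_t\langle\be^t,(M\tx)^{t+1}\rangle$. Let $z_{ij}^t=o_{ij}^\top\tilde x_i^t$, and let $r_{ij}^t$ be the error in Lemma~\ref{lem:key} for this sequence and the loss $\ell_{ij}(\cdot+o_{ij}^\top x^*)$. For $0\le t<N$, the $i$-th block of $\be^t$ is $\sum_jr_{ij}^to_{ij}$, and otherwise $\be^t=\mathbf 0$. We split $\mathbb Z$ into intervals of length $T$ and apply Lemma~\ref{lem:key} on each of them. By \eqref{L} and \eqref{T},
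\begin{align*}
\sum_t\omega_t|\langle\be^t,(M\tx)^{t+1}\rangle|
&\le\sum_{i,j}\sum_t\omega_t|r_{ij}^t||(Mz_{ij})^{t+1}|
\lesssim T^{1/4}\sum_t\omega_t\sum_{i,j}V_{ij}\,d_t(z_{ij})\\
&\le2LT^{1/4}\sum_t\omega_td_t(\tx)\lesssim C_0^{-7/8}\mathcal D .
\end{align*}

\textbf{Step 4.} Collecting these bounds, we have
\[
\mathcal D\lesssim(c_0+C_0^{-7/8})\mathcal D+K^{1/2}\|\tz^0\|_\bG\,\mathcal E^{1/2}.
\]
For small $c_0$ and large $C_0$, the first term is absorbed by the left side. Lemma~\ref{lem:dual} then gives $\mathcal E\lesssim KT^{3/2}\mathcal D\lesssim K^{9/4}\|\tz^0\|_\bG\,\mathcal E^{1/2}$. Thus $\omega_N\|\tz^N\|_\bG^2\le\mathcal E\lesssim K^{9/2}\|\tz^0\|_\bG^2$, which implies \eqref{rate}.
\end{IEEEproof}

To read off the iteration complexity, choose
\[
\epsilon=\max\{2C_0L\kappa^{1/7},\ \mu\sqrt{\kappa\kappa_g}\},\qquad\alpha=\frac{\epsilon}{2\lambda_{\max}(I_n-W)} .
\]
Then $q=\epsilon/2$ and $K=\epsilon/\mu+2L\kappa_g/\epsilon\lesssim\kappa^{8/7}+\sqrt{\kappa\kappa_g}$. The relative error in the $\bG$-norm falls below a tolerance $\mathrm{tol}\le1/2$ after
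\[
O\Big(\big(\kappa^{8/7}+\sqrt{\kappa\kappa_g}\big)\ln\frac{\kappa\kappa_g}{\mathrm{tol}}\Big)
\]
iterations, each with one round of communication.

Theorem~\ref{thm:up} uses no information about $x^*$. When the optimal margins are bounded, a shorter argument removes the factor $\kappa^{1/7}$.

\begin{proposition}\label{prop}
Consider logistic regression under Assumptions~\ref{a1} and~\ref{a2}, and let $b^*=\max_{i,j}|o_{ij}^\top x^*|$. If $q\ge(4+b^*)L$, then \eqref{rate} holds from every admissible initialization.
\end{proposition}

\begin{IEEEproof}
Take one sample with optimal margin $z^*$, current margin $z$, increment $y$ and linearization error $r$. With $h(z)=(\ell'(z)-\ell'(z^*))(z-z^*)$, direct expansion gives
\[
r\,(z+y-z^*)=h(z)+h'(z)y+\ell''(z)y^2-h(z+y)\ge-\tfrac12y^2\sup h'' .
\]
Since $z\ell'''(z)\le0$ and $|\ell'''|\le1/10$, we have $h''(z)=2\ell''(z)+\ell'''(z)(z-z^*)\le1/2+b^*/10$. Summing over the samples and using $\sum_jo_{ij}o_{ij}^\top\preceq4LI_p$, we get
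\[
-2\langle\be^t,\tx^{t+1}\rangle\le(2+0.4b^*)L\|\Delta\bx^t\|^2\le P_t/2 .
\]
Now sum \eqref{energy} over $t\ge0$ with weights $\omega_t$. Since $P_{-1}\le3\|\tz^0\|_\bG^2$, this yields $\mathcal P\lesssim\|\tz^0\|_\bG^2+\delta\mathcal E$. For small $c_0$, Lemma~\ref{lem:dual} gives $\mathcal E\lesssim K\|\tz^0\|_\bG^2$, and \eqref{rate} follows.
\end{IEEEproof}

\section{Periodic Orbits in Logistic Regression}

We now show that the exponent $1/7$ cannot be lowered. In this section $\ell(z)=\ln(1+e^{-z})$.

On an orbit of very large amplitude, the bounded derivative $\ell'$ is negligible. A sample then acts only through the Hessian, and only at the times when its margin is near zero. We use two kinds of samples. The margins of the first kind jitter near zero for long periods, which turns a fast oscillation into a slow force. The margins of the second kind hit zero once per period, which turns slow motion into a fast oscillation. Together they form a feedback loop that sustains the orbit.

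Put $\gamma=\epsilon/L\ge1$. Let $T\ge16$ now denote a power of two, let $\Lambda=\log_2T$, and suppose that
\begin{equation}\label{Tlow}
C_1\gamma^4\Lambda^3\le T\le\sqrt{\epsilon/\mu}
\end{equation}
for a large absolute constant $C_1$. Sequences are real functions on $\mathbb Z_T=\mathbb Z/T\mathbb Z$, with $\hat z(\theta)=\sum_tz(t)e^{-\ii\theta t}$. The set of nonzero frequencies is $\Theta=\{2\pi k/T:\,-T/2<k\le T/2,\ k\ne0\}$.

\subsection{Design of the Margins}

A \emph{pattern} is a sequence $z$ together with a set $S\subseteq\mathbb Z_T$ on which $z$ vanishes. Its \emph{force} is the sequence $\phi=1_S\,\Delta z$. The next lemma constructs the patterns of the first kind.

\begin{lemma}\label{lem:rect}
There are a finite family of patterns $(z_j,S_j)$ and an even function $\Pi(\theta)\asymp|\theta|^{-3}$ such that, on $\Theta$,
\[
\sum_j\overline{\hat z_j}\,\hat\phi_j=-\Pi+O(\gamma\Lambda^3),\qquad
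\sum_j|\hat z_j|^2\le\frac{\Pi}{16\gamma\theta^2}+O(\gamma\Lambda^3).
\]
\end{lemma}

\begin{IEEEproof}
\textbf{Step 1.} Let $\Psi(u)=\sum_{k\ge1}k^{-3}(1-\cos ku)$, and let $\Gamma(s)=T^2\Psi(2\pi s/T)$ for $s\in\mathbb R$. At $\theta=2\pi k/T\in\Theta$, the restriction of $\Gamma$ to $\mathbb Z_T$ satisfies
\[
\Pi(\theta)\triangleq-\hat\Gamma(\theta)=\frac{T^3}2\sum_{l\equiv k\ (\mathrm{mod}\ T)}|l|^{-3}\asymp|\theta|^{-3}.
\]
We have $\Psi(0)=\Psi'(0)=0$ and $\Psi''(u)=-\ln|2\sin(u/2)|$. Hence $|\Gamma^{(m)}(s)|\lesssim\Lambda|s|^{2-m}$ for $1\le|s|\le T/2$ and $0\le m\le4$.

Fix a smooth even function $\chi$ that equals $1$ on $[-2,2]$ and vanishes outside $[-4,4]$. For $N=1,2,4,\ldots,T/8$, define
\[
\Gamma_N(s)=\big(\chi(s/(2N))-\chi(s/N)\big)\Gamma(s)\qquad(|s|\le T/2),
\]
and extend it periodically. It is smooth and even, it vanishes unless $2N<|s|<8N$, and $|\Gamma_N^{(m)}|\lesssim\Lambda N^{2-m}$ for $m\le4$. Bounding the $\ell^1$ norms of $\Gamma_N$ and $\Delta^4\Gamma_N$ gives
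\begin{equation}\label{decay}
|\hat\Gamma_N(\theta)|\lesssim\Lambda N^3(1+N|\theta|)^{-4}.
\end{equation}
The sum over $N$ telescopes to $(1-\chi)\Gamma$, so $\sum_N\hat\Gamma_N=-\Pi+O(\Lambda)$.

\textbf{Step 2.} For each $N$, let $I=\{0,\ldots,N-1\}$. Define two pairs $(\beta,b)$ of sequences by
\[
\big(N^{-1/2}1_I(t),\ \ N^{-1/2}\Gamma_N(t)\big),\qquad
\Big(N^{-1/2}\big(1-\tfrac{t+1}N\big)1_I(t),\ \ -N^{1/2}\Delta\Gamma_N(t)\Big).
\]
In both pairs, $\|\beta\|\le1$ and $b$ vanishes on $\{0,\ldots,N\}$. Consider the telescoping identity
\[
\Gamma_N(s)=\frac1N\sum_{t\in I}\Gamma_N(s+t)-\sum_{t\in I}\Big(1-\frac{t+1}N\Big)\Delta\Gamma_N(s+t).
\]
Since $\hat\Gamma_N$ is real, it shows that the two values of $\overline{\hat b}\,\hat\beta$ add up to $\hat\Gamma_N$. By \eqref{decay}, both pairs satisfy $|\hat b|^2\lesssim\Lambda^2N^5(1+N|\theta|)^{-6}$. The sum of these bounds over dyadic $N$ is $O(\Lambda^2|\theta|^{-5})$.

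Now divide every $b$, and multiply every $\beta$, by a sufficiently large absolute multiple of $\Lambda\sqrt\gamma$. There are at most $2\Lambda$ pairs, so summing over all of them gives
\begin{equation}\label{pairs}
\sum\overline{\hat b}\,\hat\beta=-\Pi+O(\Lambda),\qquad
\sum|\hat b|^2\le\frac{\Pi}{16\gamma\theta^2},\qquad
\sum\|\beta\|^2\lesssim\gamma\Lambda^3 .
\end{equation}

\textbf{Step 3.} We turn each pair into patterns. Let $\tau_t$, $t\in\mathbb Z_T$, be independent and uniform on $\{-1,0,1\}$, and set
\[
z(t)=b(t)+9\tau_t\beta(t-1),\qquad S=\{t\in I:\ \tau_t=0,\ \tau_{t+1}=1\}.
\]
Because $b$ vanishes on $\{0,\ldots,N\}$, this is a pattern, and its force is $\phi=9\beta1_S$. Thus $\mathbb E\phi=\beta$. Moreover, $\mathbb E[\tau_s\phi(t)]$ equals $\beta(t)$ if $s=t+1$, and equals zero otherwise. It follows that
\[
\mathbb E\big[\overline{\hat z}\,\hat\phi\big]=\overline{\hat b}\,\hat\beta+9e^{\ii\theta}\|\beta\|^2,\qquad
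\mathbb E|\hat z|^2=|\hat b|^2+54\|\beta\|^2 .
\]
Include all $3^T$ outcomes in the family, each multiplied by $3^{-T/2}$. The expectations become sums over the family, and \eqref{pairs} gives the claim.
\end{IEEEproof}

The linear part of Newton tracking will act on our traveling wave through the symbol $E=E_0+\eta E_1$, where $\eta$ is a small parameter and
\[
A(\theta)=\tfrac29(1-\cos3\theta),\qquad
E_1=A\Big(1+\frac1{1-e^{-\ii\theta}}\Big),\qquad
E_0=\frac\mu\epsilon e^{\ii\theta}+e^{\ii\theta}-1+E_1 .
\]
Taylor expansion gives $E_1=-\ii\theta+\frac32\theta^2+O(|\theta|^3)$. By \eqref{Tlow}, $\mu/\epsilon\le\theta^2$ on $\Theta$. Hence, on $\Theta$,
\begin{equation}\label{symbol}
E_0=\sigma+O(|\theta|^3),\qquad |E_1|\lesssim|\theta|,\qquad\text{where }\ \sigma\triangleq\theta^2+\mu/\epsilon\in[\theta^2,2\theta^2].
\end{equation}
The first-order terms of $E_0$ cancel, so the wave is nearly resonant at all low frequencies. We next add patterns of the second kind to balance $E$ exactly.

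\begin{lemma}\label{lem:bal}
Suppose that \eqref{Tlow} holds with $C_1$ large enough. There are $\eta\in[-1/8,1/8]$, a positive even function $\rho$ on $\Theta$, and a finite family of patterns such that, on $\Theta$,
\begin{equation}\label{balance}
\sum_j\overline{\hat z_j}\,\hat\phi_j=-\rho E,\qquad 2\gamma\sum_j|\hat z_j|^2<\rho .
\end{equation}
Moreover, the first pattern has $S_1=\{0\}$, $z_1(1)>0$ and $z_1(t)\ne0$ for all $t\ne0$.
\end{lemma}

\begin{IEEEproof}
Start with the family of Lemma~\ref{lem:rect}. Put $\rho=\Pi/\sigma+\Omega$, where $\Omega$ is an absolute multiple of $\gamma^2\Lambda^3$, large enough that this family satisfies $2\gamma\sum_j|\hat z_j|^2\le\rho/4$. By \eqref{symbol}, the residual is
\[
Y\triangleq-\rho E-\sum_j\overline{\hat z_j}\,\hat\phi_j=-\eta\rho E_1+Y_0,\qquad|Y_0|\lesssim\theta^{-2}+\Omega,
\]
where $Y_0$ does not depend on $\eta$. Since $Y$ is conjugate symmetric, there is a real sequence $h$ with $\hat h=\overline Y$ on $\Theta$ and $h(0)=0$. By Fourier inversion,
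\[
h(1)=\frac1T\sum_\Theta Y\,(e^{-\ii\theta}-1)=\eta s_1+s_0,\qquad s_1=\frac1T\sum_\Theta\rho A\,(2-\cos\theta).
\]
Here $s_0$ is real and independent of $\eta$, and $|s_0|\lesssim\Lambda+\Omega\lesssim\Omega$. All terms of $s_1$ are nonnegative, and the term with $\theta=2\pi/T$ shows that $s_1\gtrsim T^2$.

Let $U=\sqrt{c_1T/\gamma}$ with a small absolute constant $c_1>0$, and choose $\eta$ so that $h(1)=U^2$. If $C_1$ is large in terms of $c_1$, then $\Omega\le U^2$, and so $|\eta|\lesssim U^2/T^2\le c_1$. The pattern $z_0=h/U$ with $S=\{0\}$ has force $\phi_0=U1_{\{0\}}$. Therefore $\overline{\hat z_0}\,\hat\phi_0=Y$, and adding this pattern gives the equality in \eqref{balance}.

To check the inequality, note that $\rho\theta^2\lesssim T^3$, $\rho\gtrsim|\theta|^{-5}$ and $\rho\ge\Omega$. By \eqref{Tlow},
\[
\frac{\gamma|\hat z_0|^2}\rho\lesssim\frac{\gamma}{U^2}\Big(\eta^2\rho\theta^2+\frac{\theta^{-4}+\Omega^2}\rho\Big)
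\lesssim\frac{\gamma U^2}T+\frac{\gamma\Omega}{U^2}
\lesssim c_1+\frac{\gamma^4\Lambda^3}{c_1T}\le c_1+\frac1{c_1C_1}.
\]
Choosing first $c_1$ small and then $C_1$ large, we obtain $|\eta|\le1/8$ and $2\gamma|\hat z_0|^2\le\rho/4$.

Finally, replace $z_0$ by the two patterns $(z_0\pm\nu1_{\{t\ne0,1\}})/\sqrt2$, both with $S=\{0\}$. The equality in \eqref{balance} is unchanged. For small $\nu>0$, the strict inequality persists and both patterns vanish only at $t=0$. We list one of them first.
\end{IEEEproof}

\subsection{Construction of the Data}

We now realize the patterns as the margins of actual samples.

\begin{theorem}\label{thm:low}
There is an absolute constant $c>0$ with the following property. Let $\kappa=L/\mu\ge2$, and let
\[
L\le\epsilon\le c\,\frac{L\kappa^{1/7}}{\ln\kappa},\qquad\alpha\ge\epsilon/3 .
\]
Then there are a mixing matrix on a cycle graph, satisfying Assumption~\ref{a1} and $q\ge\epsilon/2$, and a logistic regression problem, satisfying Assumption~\ref{a2} and $f_1=\cdots=f_n$, for which Newton tracking has an admissible trajectory whose primal iterates are periodic and nonconstant.
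\end{theorem}

\begin{IEEEproof}
\textbf{Step 1.} Let $T\ge16$ be the smallest power of two that satisfies the left inequality in \eqref{Tlow}. Then $T\lesssim\gamma^4\ln^3(2\gamma)$, so $T^2\mu/\epsilon\lesssim\gamma^7\ln^6(2\gamma)/\kappa\lesssim c^7$. For small $c$, the right inequality holds as well. Take $\eta$, $\rho$ and the patterns from Lemma~\ref{lem:bal}.

The network is the cycle $\mathbb Z_T$ with edge weights $w=(1+\eta)\epsilon/(9\alpha)\le3/8$ and self-weights $1-2w$. Assumption~\ref{a1} holds, and $\alpha\lambda_{\max}(I_n-W)\le4\alpha w\le\epsilon/2$.

\textbf{Step 2.} We pass from patterns to the logistic loss. Let $\mathcal Z=\{z:z(0)=0\}$. Let $z$ range over a closed ball in $\mathcal Z$ around $z_1$, small enough that $z(t)\ne0$ for $t\ne0$. For a large scale $R$, define
\[
Z_1=Rz,\qquad Z_j=Rz_j+\sqrt R\,1_{\mathbb Z_T\setminus S_j}\ \ (j\ne1),\qquad
\Phi_j=\ell'(Z_j)+\ell''(Z_j)\Delta Z_j .
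\]
We have $Z_j=0$ on $S_j$, and $|Z_j|\to\infty$ elsewhere as $R\to\infty$. Recall that $\ell'$ is bounded, $\ell''(0)=1/4$ and $\ell''(\pm\infty)=0$. Thus $Z_j/R\to z_j$ and $4\Phi_j/R\to\phi_j$ for $j\ne1$, while $4\Phi_1/R\to z(1)1_{\{0\}}$ uniformly on the ball.

We seek $z$ such that
\begin{equation}\label{exact}
4R^{-2}\sum_j\overline{\hat Z_j}\,\hat\Phi_j=-\rho E\qquad\text{on }\Theta .
\end{equation}
The map $z\mapsto\overline{\hat z}|_\Theta$ is a real linear isomorphism from $\mathcal Z$ onto the conjugate symmetric functions on $\Theta$. By \eqref{balance}, equation \eqref{exact} therefore takes the form
\[
z(1)\,z=z_1(1)\,z_1+r_R(z),
\]
where $r_R$ is continuous, has values in $\mathcal Z$, and tends to zero uniformly on the ball. On $\{z\in\mathcal Z:z(1)>0\}$, the map $z\mapsto z(1)z$ has the continuous inverse $y\mapsto y/\sqrt{y(1)}$. For large $R$, applying this inverse to the right side defines a continuous map of the ball into itself. Brouwer's theorem gives a solution of \eqref{exact}, and these solutions tend to $z_1$. By \eqref{balance}, we can fix $R$ so large that also
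\begin{equation}\label{size}
2\gamma\sum_j|\hat Z_j|^2<R^2\rho\qquad\text{on }\Theta .
\end{equation}

\textbf{Step 3.} Let $p=T$, and index the coordinates by $s\in\mathbb Z_T$. With a constant $\Xi>0$ to be chosen in Step 4, define real sequences $\xi$, $\upsilon$ and $o_j$ by
\[
\hat\xi=R\sqrt{\frac\rho{4\epsilon}}\quad\text{and}\quad
\hat\upsilon=\frac{(1+\eta)\epsilon A\,\hat\xi}{1-e^{-\ii\theta}}\quad\text{on }\Theta,\qquad
\hat\xi(0)=\Xi,\quad\hat\upsilon(0)=0,\qquad
\hat o_j=\overline{\hat Z_j}/\hat\xi .
\]
Every node receives all the cyclic shifts $o_j(\cdot-r)$, $r\in\mathbb Z_T$, as samples. The proposed orbit is
\[
x_i^t(s)=\xi(s+t+3i),\qquad(\bB\bv^t)_i(s)=\upsilon(s+t+3i).
\]
As $i$ runs over $\mathbb Z_T$, so does $3i$. Since $\hat\upsilon(0)=0$, the proposed blocks of $\bB\bv^t$ sum to zero, and they determine a unique $\bv^t\in\operatorname{range}(\bB)$.

On waves of this form, $\alpha\bB^2$ acts as the Fourier multiplier $2\alpha w(1-\cos3\theta)=(1+\eta)\epsilon A$. The definition of $\upsilon$ gives $\bB\Delta\bv^t=\alpha\bB^2\bx^{t+1}$, and hence \eqref{dual}.

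The margin of the sample $o_j(\cdot-r)$ at $x_i^t$ is $Z_j(r+t+3i)$. Consequently, the shifts of $o_j$ contribute the cyclic convolution $(o_j*\Phi_j)(s+t+3i)$ to coordinate $s$ of $\nabla f_i(x_i^t)+\nabla^2f_i(x_i^t)\Delta x_i^t$. The left side of \eqref{primal} is thus a function of $s+t+3i$. Its Fourier transform on $\Theta$ is
\[
\epsilon E\hat\xi+\sum_j\hat o_j\hat\Phi_j=\frac1{\hat\xi}\Big(\frac{R^2\rho E}4+\sum_j\overline{\hat Z_j}\,\hat\Phi_j\Big),
\]
which vanishes by \eqref{exact}. The matrix $\sum oo^\top$, summed over the samples of one node, is circulant. By \eqref{size}, its eigenvalues on $\Theta$ satisfy
\[
\sum_j|\hat o_j|^2=\frac{4\epsilon}{R^2\rho}\sum_j|\hat Z_j|^2<\frac{2\epsilon}\gamma=2L .
\]

\textbf{Step 4.} Only the zero frequency remains. There the transform of the left side of \eqref{primal} is
\[
\Upsilon=\mu\Xi+\Xi^{-1}\sum_j\hat Z_j(0)\hat\Phi_j(0),
\]
and the eigenvalue of $\sum oo^\top$ is $\Xi^{-2}\sum_j\hat Z_j(0)^2$. Choose $\Xi$ so large that $\Upsilon>0$ and this eigenvalue is below $L$.

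To cancel $\Upsilon$, give every node $m$ further copies of the sample $\nu1_p$, where $\nu>0$. Their margin equals $\nu\Xi$ at all times. They affect only the zero frequency, where they add $-Tm\nu/(1+e^{\nu\Xi})$ to the transform and $Tm\nu^2$ to the eigenvalue. For large $m$, the intermediate value theorem gives $\nu\le3\Upsilon/(Tm)$ with $Tm\nu/(1+e^{\nu\Xi})=\Upsilon$. For large $m$ we also have $Tm\nu^2\le9\Upsilon^2/(Tm)<L$.

Now \eqref{primal} holds exactly, and $\sum oo^\top\preceq2LI_p$. Hence $\nabla^2f_i\preceq(\mu+L/2)I_p\preceq LI_p$, so Assumption~\ref{a2} holds. The trajectory is admissible and $T$-periodic. Its primal iterates are nonconstant because $\hat\xi\ne0$ on $\Theta$.
\end{IEEEproof}

Theorems~\ref{thm:up} and~\ref{thm:low} together prove \eqref{main}. The regularization also has a direct cost in speed. For $f_i(x)=\frac\mu2\|x\|^2$, a consensual $\bx^0$ and $\bv^0=\mathbf 0$, the error contracts by exactly $\epsilon/(\epsilon+\mu)$ per step. For large $\kappa$, every parameter choice with $q\ge q^*$ therefore needs at least a constant times $\kappa^{8/7}/\ln\kappa$ iterations to halve the error in the worst case.

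\begin{remark}
Theorem~\ref{thm:low} is a statement about global convergence over admissible initializations. Its orbit does not start at $\bx^0=\mathbf 0$, and we do not claim a lower bound for that particular starting point. The network size and the dimension grow polynomially in $\epsilon/L$, and we have not tried to keep the number of samples small. The constants in Theorem~\ref{thm:up} are not optimized either, so it does not certify the hand-tuned parameters of \cite{nt}.
\end{remark}

\section{Conclusions}

This paper determined, up to a logarithmic factor, the worst-case regularization that makes Newton tracking globally convergent on logistic regression. Regularization of order $L\kappa^{1/7}$ suffices for all generalized linear models whose loss curvature has bounded variation, and it gives the iteration complexity $\widetilde O(\kappa^{8/7}+\sqrt{\kappa\kappa_g})$. Traveling waves on cycle graphs show that the exponent $1/7$ is sharp for the logistic loss itself. The exact logarithmic factor, and the threshold for the zero initialization, remain open.

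\end{document}
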